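# Generating by Projection: Optimal Generalization for Every Minimizer and Noise beyond the Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Slepčev sample from a distribution on a $d$-dimensional manifold in $\mathbb R^D$ by adding noise to training points and applying a learned projection. Their Wasserstein generalization bound requires noise below the reach, has constants that depend on $D$, and contains the unknown error of the learned projection. We prove a sharper bound that holds at every noise radius, with constants independent of $D$. We then bound the projection error of every minimizer of their semi-discrete objective. When training uses a fixed radius and generation uses a suitably small noise level, every minimizer attains the minimax rate, which is $n^{-2/(d+2)}$ for $H^1$ densities and $d\ge3$. An explicit extension of the minimizer keeps this rate in arbitrary ambient dimension.

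The two scales must be separated. With a single radius, we construct smooth zero-loss maps whose rate is no better than that of the empirical measure. For even $d$, they place a fixed fraction of their output arbitrarily close to the training points.

## 1 Introduction

When data lie on a low-dimensional manifold, new samples can be produced by perturbing a training point and projecting it back. Chen and Slepčev [6] learn the projection by minimizing an objective that depends only on the data. Let $\mu$ have a positive $C^3$ density on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Let $\mu_T$ be the empirical measure of $N$ outputs of a map $T$, generated from $n$ training points with noise of radius $\delta$. For $d\ge3$, their generalization bound [6, Theorem 3.2] states that with high probability

$$
\mathcal W_2(\mu,\mu_T)\lesssim \delta^2+\delta^{1-d/2}\sqrt{\frac{\log n}{n}}+\Big(\frac{\log N}{N}\Big)^{1/d}+\sqrt{\mathrm{PErr}(T)}. \tag{1}
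$$

Here $\delta\gtrsim(\log n/n)^{1/d}$ must be less than half the reach, and the constant depends on $D$. Their high-dimensional experiments use much larger radii, and they leave that regime as an open question. The term $\mathrm{PErr}(T)$ compares $T$ with the true projection, and they do not bound it. So (1) does not decide the following question: *does minimizing the objective produce a better estimate of $\mu$ than the training set itself?*

**Our contribution.** We prove three results.

1. Theorem 2.2 extends (1) to every noise radius. The relevant scale is $\sigma=\delta/\sqrt D$, so the bias vanishes throughout the range $\delta=o(\sqrt D)$, and this range is optimal. The constants do not depend on $D$, the logarithmic factors in the leading terms disappear, and $H^1$ regularity replaces $C^3$.
2. Theorem 3.2 bounds the projection error of every minimizer trained at radius $R$ by $Ch(h+\sigma)/R$, where $h$ is the covering radius of the data. No bound on the derivatives of the minimizer is assumed. This gives a minimax-optimal bound with no unknown term (Theorem 3.3).
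3. Theorem 3.4 shows that the projection error cannot be dropped when $R=\delta$, the choice made in [6]. Some minimizers then have error at least of order $n^{-1/d}$.

**Measure estimation on manifolds.** Divol [7] determined the minimax Wasserstein rates for $d\geq3$. He attained them, with constants independent of $D$, by a kernel estimator on local polynomial patches. Related rates for diffusion models appear in [3, 17]. The exponent in Theorem 3.3 is therefore known. What is new is that every minimizer of the projection objective attains it. Our fluctuation estimate follows the negative Sobolev norm method of [2, 7, 14].

**Noise beyond the reach.** The closest precedent for our first result is due to Lyu, Nguyen, Qian and Tong [12]. They couple a Nadaraya–Watson denoiser with a geodesic step, uniformly in $D$ and up to logarithms, and obtain the $\mathcal W_1$ rate $n^{-2/(d+4)}$. Lemma 2.3 is a logarithm-free analogue of their coupling for the nearest-point map. Shen, Hsieh and He [15] prove coverage guarantees for smoothing followed by projection. Lee and Luo [9] study ambient smoothing below the reach.

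**Structure of minimizers.** Theorem 3.1 of [6] announces a result of Slepčev and Ullrich [16]: minimizers map onto a manifold within $O(h^2/R)$ of $\mathcal M$. To control the generated law, one also needs the directions of the fibers and the distribution of mass along them. We prove all the structure that we use. The ray property and the rank and homotopy arguments follow the sketch in the appendix of [6].

**Outline.** Section 2 treats the exact projection at arbitrary noise radius. Section 3 treats learned projections and the single-radius obstruction. Proofs are in Appendix A.

## 2 Projecting noised data: arbitrary radius

### 2.1 Setting

**Assumption 2.1.**

(i) $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $1\le d<D$ and reach at least $\tau$. The measure $\mu$ has a density $\rho$ on $\mathcal M$ with $\rho_0^{-1}\le\rho\le\rho_0$ and $\|(-\Delta_{\mathcal M})^{s/2}\rho\|_{L^2}\le L$, for some $s\in(0,1]$.

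(ii) The noise $U$ has a rotation-invariant density on $\mathbb R^D$. For some $\sigma>0$ and $q=d+8$, we have $(\mathbb E|U|^q)^{1/q}\le\Lambda\sigma\sqrt D$, and $(U_1,\dots,U_d)$ has a density bounded by $\Lambda\sigma^{-d}$.

Part (ii) holds for $\mathcal N(0,\sigma^2I_D)$. It also holds with $\sigma=\delta/\sqrt D$ for the kernels $\eta_\delta\propto\eta(|\cdot|/\delta)$ of [6], where $\eta$ is a fixed bounded profile supported in $[0,1]$. In both cases $\Lambda$ is independent of $D$ (Appendix A.1). Connectedness is also used in the proof of (1), through the Green's function.

Constants in $\lesssim$ depend only on $d,\tau,\rho_0,s,L,\Lambda$ and on any displayed subscripts. In particular, they do not depend on $D$.

Let $n,N\ge2$, and let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and empirical measure $\mu_n$. Given these, let $Y_1,\dots,Y_N$ be i.i.d. with law $\mu_n*\mathrm{Law}(U)$. Let $\Pi:\mathbb R^D\to\mathcal M$ be a Borel choice of nearest point. For a map $T$, set

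$$
\mu_T=\frac1N\sum_{j=1}^N\delta_{T(Y_j)},\qquad e(T)^2=\frac1N\sum_{j=1}^N|T(Y_j)-\Pi(Y_j)|^2 .
$$

The quantity $\mathrm{PErr}(T)$ is $e(T)^2$ divided by the trace of the sample covariance, so $e(T)\le\operatorname{diam}(\mathcal M)\sqrt{\mathrm{PErr}(T)}$.

### 2.2 Error bound for distribution learning

Define

$$
\psi(\sigma)=\begin{cases}1,&d=1,\\ \sqrt{\log(2+1/\sigma)},&d=2,\\ \sigma^{1-d/2},&d\ge3,\end{cases}
\qquad
\mathcal B=\sigma^{1+s}+\frac{\psi(\sigma)}{\sqrt n}+\frac{\psi(N^{-1/d})}{\sqrt N}.
$$

For $d\ge3$ the last term equals $N^{-1/d}$.

**Theorem 2.2.** *Under Assumption 2.1, $(\mathbb E\,\mathcal W_2^2(\mu,\mu_\Pi))^{1/2}\lesssim\mathcal B$. Moreover, for all $\alpha,\beta>0$, with probability at least $1-n^{-\alpha}-2N^{-\beta}$, every map $T$ satisfies*

$$
\mathcal W_2(\mu,\mu_T)\lesssim_{\alpha,\beta}\mathcal B+\sqrt{\frac{\log n}{n}}+\sqrt{\frac{\log N}{N}}+e(T).
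$$

The case $s=1$ implies (1) and its counterpart for $d=2$. For $d\ge3$ the bound is optimized by $\delta=\sqrt D\,n^{-1/(d+2s)}$, which can exceed the reach by an arbitrarily large factor.

The range $\sigma\to0$ cannot be enlarged. Take the unit sphere $S^d\subset\mathbb R^D$, Gaussian noise, and $\rho\propto1+x_1/2$. By symmetry $\mathbb E\,\Pi(x+U)=\lambda x$, where

$$1-\lambda=\tfrac12\mathbb E|\Pi(x+U)-x|^2\gtrsim\min(\sigma^2,1).$$

Testing against $x_1$ gives $\mathbb E\,\mathcal W_1(\mu,\mu_\Pi)\gtrsim\min(\sigma^2,1)$ for all $n$, $N$ and $D$.

The proof of Theorem 2.2, in Appendix A.2, rests on two lemmas. The first replaces tubular coordinates, which are unavailable beyond the reach. Write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, $d_{\mathcal M}$ for geodesic distance, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 2.3.** *Fix $x\in\mathcal M$.*

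*(a) If a random point $Z\in\mathcal M$ satisfies $|x+U-Z|\le|U|$, then $\|d_{\mathcal M}(x,Z)\|_q\lesssim\sigma$ and $\|(P_Z-P_x)U\|_2\lesssim\sigma^2$.*

*(b) $\|\Pi(x+U)-x-P_xU\|_2\lesssim\sigma^2$.*

The second lemma concerns one step of a geodesic random walk.

**Lemma 2.4.** *Let $\sigma\le1$. Let $V\in\mathbb R^d$ be rotation invariant, with $|V|\le\tau$, $\mathbb E|V|^2\le A\sigma^2$ and density at most $A\sigma^{-d}$. Let $\mathsf K$ be the Markov kernel sending $x$ to the law of $\exp_xV$. Then*

$$\|\mathcal W_2(\mu,\mathsf K\mu_n)\|_2\lesssim_A\sigma^{1+s}+\psi(\sigma)/\sqrt n .$$

*With probability at least $1-n^{-\alpha}$, we have $\mathcal W_2(\mu,\mathsf K\mu_n)\lesssim_{A,\alpha}\sigma^{1+s}+(\psi(\sigma)+\sqrt{\log n})/\sqrt n$.*

## 3 Generating with a projection learned from finite data

### 3.1 The optimization problem

Let $\mathcal X=\{X_1,\dots,X_n\}$ and $h=\max_{z\in\mathcal M}d(z,\mathcal X)$. Fix a training radius $R<\tau$ and an inner radius $\underline\delta\ge h$, and put $\Omega=\{y:d(y,\mathcal X)<R\}$. The semi-discrete energy of [6, Section 3.2] is

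$$
\frac1n\sum_i|T(X_i)-X_i|^2+\int_\Omega\Big[|DT(y)(T(y)-y)|^2+\big(d(T(y),\mathcal X)-\underline\delta\big)_++\big(|T(y)-y|-R\big)_+\Big]dy .
$$

We minimize it over $C^1(\Omega;\mathbb R^D)$. The energy vanishes at $\Pi$. Hence the minimizers are exactly the $C^1$ maps that satisfy, for all $y\in\Omega$,

$$
T|_{\mathcal X}=\mathrm{id},\qquad DT(y)(T(y)-y)=0,\qquad d(T(y),\mathcal X)\le\underline\delta,\qquad|T(y)-y|\le R. \tag{2}
$$

These include the $C^2$ minimizers considered in [6].

### 3.2 Fibers of minimizers

Let $\widehat{\mathcal M}$ be the set of fixed points of $T$. For $z\in\widehat{\mathcal M}$, let $K_z=\ker DT(z)$, and let $Q_z$ be the orthogonal projector onto $K_z^\perp$. Put $G=\{y:d(y,\mathcal X)<3R/4\}$.

**Theorem 3.1.** *Suppose $R<\tau$, $h\le\underline\delta$ and $h+\underline\delta<R/2$. Every minimizer $T$ has the following properties.*

*(a) $\widehat{\mathcal M}$ is a compact $d$-dimensional $C^1$ submanifold. For $y\in G$ we have $T(y)\in\widehat{\mathcal M}$, $y-T(y)\in K_{T(y)}$ and $|y-T(y)|\le d(y,\mathcal X)$. For $z\in\widehat{\mathcal M}$, we have $T=z$ on every segment in $\Omega\cap(z+K_z)$ that starts at $z$.*

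*(b) For $z\in\widehat{\mathcal M}$ and $p=\Pi(z)$,*

$$|z-p|\le4h^2/R,\qquad\|Q_z-P_p\|\le\theta:=3h/R .$$

*(c) If $d(y,\mathcal X)\le R/4$, $z=T(y)$ and $p=\Pi(z)$, then*

$$|T(y)-\Pi(y)|\le4h^2/R+2|P_p(y-z)|\le4h^2/R+2\theta\,d(y,\mathcal X).$$

The proof uses only (2), so it also applies to $\mathcal X=\mathcal M$, where $h=0$. In that case (a) and (b) give $T=\Pi$ on $\Omega$. This extends the four-term characterization of $\Pi$ in [6, Theorem 2.1] from smooth maps and $R<\tau/3$ to $C^1$ maps and all $R<\tau$.

### 3.3 Generalization bound

A minimizer is defined only on $\Omega$. To handle larger noise, we slide the input parallel to the fiber through its nearest training point. For $y\in\mathbb R^D$, let $x'\in\mathcal X$ be a nearest training point, and set

$$
y'=x'+Q_{x'}(y-x'),\qquad
\overline T(y)=\begin{cases}T(y'),&d(y',\mathcal X)\le R/4,\\ x',&\text{otherwise.}\end{cases}
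$$

The map $\overline T:\mathbb R^D\to\widehat{\mathcal M}$ is computed from $T$ and the data alone. Its use of estimated tangent directions is in the spirit of manifold Parzen windows [18].

**Theorem 3.2 (Projection error).** *Suppose Assumption 2.1 holds, $R<\tau$, $h\le R/12$ and $h\le\underline\delta\le R/3$. Let $T$ be any minimizer, chosen measurably from the training data.*

*(a) If $|U|\le R/4$ almost surely, then $\mathbb E[e(T)^2\mid\mathcal X]^{1/2}\lesssim h(h+\sigma)/R$.*

*(b) With no restriction on $|U|$, $\mathbb E[e(\overline T)^2\mid\mathcal X]^{1/2}\lesssim_R\sigma^2+h(h+\sigma\sqrt{\log n})$.*

Theorem 3.1(c) alone would give (a) with $\sigma\sqrt D$ in place of $\sigma$. The difficulty is that the fiber through a noised point depends on the noise, and may vary arbitrarily fast. We use the fact that a foliation by affine planes has a polynomial Jacobian, as in Weyl's tube formula [19]. Conditioning on the fiber therefore tilts the noise only by a polynomial of degree at most $d$.

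**Theorem 3.3 (Every minimizer is rate optimal).** *Suppose Assumption 2.1 holds with $\sigma=n^{-1/(d+2s)}$. Fix $R\in(0,\tau)$ and $\alpha,\beta>0$. On the event $h\le R/12$, choose any $\underline\delta\in[h,R/3]$ and any minimizer $T$, measurably from the training data. For $n\ge n_0$, with probability at least $1-2n^{-\alpha}-3N^{-\beta}$, this event holds and*

$$
\mathcal W_2(\mu,\mu_{\overline T})\lesssim_{R,\alpha,\beta}
\begin{cases}\sqrt{\log n/n}+\sqrt{\log N/N},&d\le2,\\[2pt] n^{-\frac{1+s}{d+2s}}+N^{-1/d},&d\ge3.\end{cases}
$$

*The threshold $n_0$ is independent of $D$ and $T$. If $|U|\le R/4$ almost surely, the same statement holds for $T$ itself.*

Let $d\ge3$ and let $\rho_0,L$ be large enough. By [7, Theorem 3.1(iv)], every estimator has worst-case expected $\mathcal W_2$ error at least $c\,n^{-(1+s)/(d+2s)}$ on this class, even when $\mathcal M$ is known. The term $N^{-1/d}$ is unavoidable for a measure with $N$ atoms. Thus both terms are optimal.

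### 3.4 Memorization

Let $P_r^{\rm true}$ and $P_r^{\rm gen}$ be the masses that $\mu$ and $\mu_T$ give to $\{d(\cdot,\mathcal X)\le r\}$. The memorization score of [6] is

$$\mathrm{Memo}(T)=\frac{\int_0^\infty(P_r^{\rm gen}-P_r^{\rm true})_+\,dr}{\int_0^\infty(1-P_r^{\rm true})\,dr}.$$

The numerator is at most $\mathcal W_1(\mu,\mu_T)$, because $d(\cdot,\mathcal X)$ is $1$-Lipschitz. The denominator is $\gtrsim n^{-1/d}$, because $P_r^{\rm true}\lesssim nr^d$. So in Theorem 3.3 the score tends to zero in probability whenever $d\ge3$ and $N/n\to\infty$.

The situation changes when training and generation share one radius.

**Theorem 3.4.** *Let $d\ge2$, let Assumption 2.1(i) hold, and suppose $\mathcal M$ contains a flat $d$-dimensional disc of radius $3a$. Let $U\sim\eta_\delta$, with $n^{-1/d}\le\delta\le\min(a,R)$, $R\le\tau/2$ and $\underline\delta\ge h$. There is $c>0$, depending only on $\mathcal M,\mu,a,D,\eta$, with the following property. For every $\kappa>0$ there is a $C^\infty$ minimizer $T$, with range $\mathcal M$, such that*

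$$
\mathbb E\,\mathcal W_1(\mu_T,\mu_\Pi)\ge c\,n^{-1/d}(\delta/R)^2,\qquad \|e(T)\|_2\ge c\,n^{-1/d}\,\delta/R .
$$

*If $d$ is even, then also $\mathbb E\,\mu_T(\{d(\cdot,\mathcal X)\le\kappa\})\ge c\,(\delta/R)^d$.*

When $\delta=R$, one of the two minimizers $T$ and $\Pi$ therefore has expected error at least $cn^{-1/d}/2$. For even $d$, the fraction of near-copies produced by $T$ is bounded below independently of $n$ and $\kappa$, although $T$ recovers the manifold exactly. The second inequality shows that Theorem 3.2(a) is sharp for fixed $D$, up to logarithms.

## 4 Conclusion

Generation by projection is governed by the noise per coordinate, even when the total noise is far larger than the reach. Every minimizer of the objective in [6] yields a rate-optimal generator for $d\ge3$, provided the training radius stays fixed while the generation noise shrinks. With one common radius this guarantee fails.

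**Open questions and future work.** Section 3 concerns exact minimizers of the four-term semi-discrete energy, trained below the reach. It does not cover approximate minimizers, training beyond the reach, or the three-term loss used in the experiments of [6]. For such maps Theorem 2.2 still applies, but $e(T)$ remains to be bounded.

## References

1. E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, L. Wasserman. Estimating the reach of a manifold. *Electron. J. Stat.* 13, 2019.
2. L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields* 173, 2019.
3. I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
4. J.-D. Boissonnat, A. Lieutier, M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.
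5. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.
6. L. Chen, D. Slepčev. Learning the projection onto the data support: distribution learning that avoids memorization. arXiv:2611.28234.
7. V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Relat. Fields* 183, 2022. arXiv:2102.07595.
8. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
9. W. Lee, W. Luo. Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629.
10. P. Li, S.-T. Yau. Estimates of eigenvalues of a compact Riemannian manifold. *Proc. Sympos. Pure Math.* 36, 1980.
11. P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.
12. Y. Lyu, T. M. Nguyen, Y. Qian, X. T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508.
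13. V. Ovsienko, S. Tabachnikov. On fibrations with flat fibers. arXiv:1203.3709.
14. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
15. Z. Shen, Y.-P. Hsieh, N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
16. D. Slepčev, A. Ullrich. Variational approach to manifold projection learning: analysis and error estimates. In preparation, as cited in [6].
17. R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.
18. P. Vincent, Y. Bengio. Manifold Parzen windows. *NIPS*, 2002.
19. H. Weyl. On the volume of tubes. *Amer. J. Math.* 61, 1939.

## A Technical appendix

### A.1 Notation and standard facts

We write $\|\cdot\|$ for the operator norm. Wasserstein distances use the Euclidean metric, so they are bounded by their geodesic versions. We use the following geometric facts.

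**(G1)** For $x,y\in\mathcal M$, $|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)$. If $\nu$ is normal at $x$ and $|\nu|<\tau$, then $\Pi(x+\nu)=x$. The map $\Pi$ is $2$-Lipschitz on $\{d(\cdot,\mathcal M)\le\tau/2\}$ [8, Theorems 4.8 and 4.18].

**(G2)** The second fundamental form is bounded by $1/\tau$, the sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$, and the injectivity radius is at least $\pi\tau$ [1, Proposition A.1]. Hence

$$\|P_x-P_y\|\le d_{\mathcal M}(x,y)/\tau,\qquad|\exp_xv-x-v|\le|v|^2/(2\tau).$$

On $\{|v|\le\tau\}$, the Jacobian of $\exp_x$ lies between two positive constants depending only on $d$.

**(G3)** If $|x-y|<2\tau$, then $d_{\mathcal M}(x,y)\le2\tau\arcsin(|x-y|/2\tau)$ [4]. Since $\mathrm{vol}(\mathcal M)\le\rho_0$, (G2) and packing show that the geodesic diameter is $\lesssim1$. Thus $d_{\mathcal M}(x,y)\lesssim|x-y|$ for all $x,y\in\mathcal M$. Packing also shows that every geodesic ball of radius $r$ has an $\varepsilon r$-net of size $\lesssim\varepsilon^{-d}$, for $0<\varepsilon\le1$.

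**(G4)** These curvature, diameter and volume bounds imply that the spectral gap of $-\Delta_{\mathcal M}$ satisfies $\lambda_1\gtrsim1$, and that the heat kernel is $\lesssim t^{-d/2}$ for $t\le1$ [10, 11]. For $d=1$ both statements are elementary.

Write $U=|U|\Theta$, with $\Theta$ uniform on the sphere and independent of $|U|$. Each $\langle v,\Theta\rangle$ is sub-Gaussian with variance proxy $|v|^2/D$. So for deterministic matrices $H,H_1,\dots,H_n$ of rank at most $2d$,

$$
\|HU\|_q\lesssim\sigma\|H\|,\qquad\Big\|\max_i|H_iU|\Big\|_2\lesssim\sigma\sqrt{\log n}\,\max_i\|H_i\|. \tag{3}
$$

For i.i.d. variables $\zeta_j\in[0,b]$, Bernstein's inequality gives, with probability at least $1-N^{-\beta}$,

$$
\frac1N\sum_j\zeta_j\le2\,\mathbb E\zeta_1+Cb\beta\frac{\log N}{N}. \tag{4}
$$

Finally, we check Assumption 2.1(ii) for $\eta_\delta$; the Gaussian case is immediate. The moment bound holds because $|U|\le\delta$. For $D\ge d+2$, the first $d$ coordinates of $\Theta$ have density at most $C_dD^{d/2}$. Those of $U$ therefore have density at most $C_d\sigma^{-d}m_{D-d-1}/m_{D-1}$, where $m_k=\int_0^1r^k\eta(r)\,dr$. This ratio is nonincreasing in $D$, by log-convexity of moments. For $D=d+1$, the claim follows from the boundedness of $\eta$.

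### A.2 Proofs for Section 2

**Proof of Lemma 2.3.** Let $W(r)=\sup\{|(P_y-P_x)U|:d_{\mathcal M}(x,y)\le r\}$. For $k\ge0$, take a $2^{-k}r$-net of this ball of size $\lesssim2^{kd}$, starting with $\{x\}$. Link each point to a nearest point of the preceding net. By (G2) and (3), the increment of $y\mapsto P_yU$ along a link at level $k$ has $L^q$ norm $\lesssim\sigma2^{-k}r$. Since $y\mapsto P_y$ is continuous and $q>d$,

$$
\|W(r)\|_q\lesssim\sum_{k\ge1}2^{kd/q}\,\sigma2^{-k}r\lesssim\sigma r. \tag{5}
$$

Put $\ell=d_{\mathcal M}(x,Z)$, and let $\gamma$ be a unit-speed minimizing geodesic from $x$ to $Z$. Expanding $|x+U-Z|^2\le|U|^2$ and using (G3) gives

$$
\ell^2\lesssim|Z-x|^2\le2\langle U,Z-x\rangle=2\int_0^\ell\langle P_{\gamma(t)}U,\gamma'(t)\rangle\,dt\le2\ell\big(|P_xU|+W(\operatorname{diam}\mathcal M)\big).
$$

Hence $\|\ell\|_q\lesssim\sigma$. Next,

$$W(\ell)\le W(\sigma)+\sum_{k\ge0}W(2^{k+1}\sigma)\mathbf 1\{\ell>2^k\sigma\}.$$

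By (5) and the Hölder and Markov inequalities, the $k$-th summand has $L^2$ norm $\lesssim2^k\sigma^2\,2^{-kq/4}$. These bounds are summable, which proves (a).

For $Z=\Pi(x+U)$, first-order optimality gives $P_Z(Z-x)=P_ZU$. Thus

$$Z-x-P_xU=(I-P_Z)(Z-x)+(P_Z-P_x)U.$$

The first term has norm at most $\ell^2/(2\tau)$ by (G1), so (b) follows from (a). ∎

**Proof of Lemma 2.4.** For a signed measure $\nu$ of total mass zero, let $\|\nu\|_{-1}=\sup\{\int f\,d\nu:\|\nabla f\|_{L^2}\le1\}$. Since $\rho\ge\rho_0^{-1}$, [14, Corollary 2.3] gives

$$\mathcal W_2(\mu,\mathsf K\mu_n)\le2\rho_0^{1/2}\|\mu-\mathsf K\mu_n\|_{-1}.$$

**1. Bias.** Write $\mathsf Kf(x)=\mathbb Ef(\exp_xV)$. The Liouville measure is invariant under the geodesic flow and under reversal of velocities. So when $x$ is distributed according to volume, the pair $(x,\exp_xV)$ has a symmetric law. It follows that

$$
\mathcal E(f,g):=\langle f,(I-\mathsf K)g\rangle_{L^2}=\frac12\int_{\mathcal M}\mathbb E\big[(f(\exp_xV)-f(x))(g(\exp_xV)-g(x))\big]dx
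$$

is a nonnegative symmetric form, with $\mathcal E(f,f)\le2\|f\|_{L^2}^2$. Cauchy–Schwarz along the geodesic and the same invariance give $\mathcal E(f,f)\le\frac12A\sigma^2\|\nabla f\|_{L^2}^2$.

Split $\rho=\rho_{\rm low}+\rho_{\rm high}$ spectrally at the eigenvalue $\sigma^{-2}$. Then $\|\nabla\rho_{\rm low}\|_{L^2}\le L\sigma^{s-1}$ and $\|\rho_{\rm high}\|_{L^2}\le L\sigma^s$, so $\mathcal E(\rho,\rho)^{1/2}\lesssim_A\sigma^s$. Since $\int f\,d(\mu-\mathsf K\mu)=\mathcal E(\rho,f)$, we obtain $\|\mu-\mathsf K\mu\|_{-1}\lesssim_A\sigma^{1+s}$.

**2. Fluctuation.** By (G2), the density $k_x$ of $\exp_xV$ is $\lesssim_A\sigma^{-d}$. Put $g_x=k_x-1/\mathrm{vol}(\mathcal M)$. For $t\le1$, (G4) gives

$$\langle g_x,e^{t\Delta_{\mathcal M}}g_x\rangle\le\langle k_x,e^{t\Delta_{\mathcal M}}k_x\rangle\lesssim_A\min(\sigma^{-d},t^{-d/2}).$$

For $t\ge1$, the left side is $\lesssim_A e^{-\lambda_1(t-1)}$. Its integral over $t>0$ equals $\|g_x\|_{-1}^2$, so $\|g_x\|_{-1}\lesssim_A\psi(\sigma)$. Since $\|\cdot\|_{-1}$ is a Hilbert norm, independence gives

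$$\mathbb E\|\mathsf K\mu_n-\mathsf K\mu\|_{-1}^2\lesssim_A\psi(\sigma)^2/n .$$

**3. Deviations.** The variable $S=\|\mathsf K\mu_n-\mathsf K\mu\|_{-1}$ is the supremum of $\int\mathsf Kf\,d(\mu_n-\mu)$ over a countable set of $f$ with $\int f=0$ and $\|\nabla f\|_{L^2}\le1$. These functions satisfy $|\mathsf Kf|\le b$ with $b\lesssim_A\psi(\sigma)$, and $\int(\mathsf Kf)^2d\mu\le v:=\rho_0/\lambda_1$. Bousquet's inequality [5] gives

$$S\le2\,\mathbb ES+C\sqrt{vt/n}+Cbt/n$$

with probability at least $1-e^{-t}$. Take $t=\alpha\log n$ and use $\log n\le\sqrt n$. ∎

**Proof of Theorem 2.2.** Pairing $T(Y_j)$ with $\Pi(Y_j)$ gives $\mathcal W_2(\mu_T,\mu_\Pi)\le e(T)$, so it suffices to treat $\mu_\Pi$. If $\sigma\gtrsim1$, the claims follow from the diameter bound. We may therefore assume that $\sigma\le1$ and $\mathbb P(|P_xU|>\tau)\le1/2$.

Let $V=P_xU$ when $|P_xU|\le\tau$. Otherwise, draw $V$ independently from the law of $P_xU$ conditioned on $|P_xU|\le\tau$. Identifying $T_x\mathcal M$ with $\mathbb R^d$, the law of $V$ does not depend on $x$ and satisfies the hypotheses of Lemma 2.4 with $A\lesssim1$. Also $|V|\le|P_xU|$ and $|V-P_xU|\le2|P_xU|^2/\tau$. By (G2), (3) and Lemma 2.3(b),

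$$\|\Pi(x+U)-\exp_xV\|_2\lesssim\sigma^2\quad\text{for every }x\in\mathcal M.$$

So the conditional law $\nu_n$ of $\Pi(Y_1)$ given the data satisfies $\mathcal W_2(\nu_n,\mathsf K\mu_n)\lesssim\sigma^2$. Both bounds of Lemma 2.4 thus hold for $\mathcal W_2(\mu,\nu_n)$.

Given the data, realize $(X_j',\Pi(Y_j))$ as i.i.d. draws from an optimal coupling of $\mu$ and $\nu_n$. Let $\mu'_N$ be the empirical measure of the $X_j'$. Then

$$
\mathcal W_2(\mu,\mu_\Pi)\le\mathcal W_2(\mu,\mu_N')+\Big(\frac1N\sum_j|X_j'-\Pi(Y_j)|^2\Big)^{1/2}.
$$

The summands are bounded and have conditional mean $\mathcal W_2^2(\mu,\nu_n)$. This controls the second term in mean square, and (4) controls it in probability.

For the first term, apply Lemma 2.4 to the sample $X'_1,\dots,X'_N$ at scale $N^{-1/d}$, with $V$ uniform on the ball of radius $\tau N^{-1/d}$. This smoothing moves $\mu'_N$ by at most $\tau N^{-1/d}\lesssim\psi(N^{-1/d})/\sqrt N$. Adding the estimates and their failure probabilities completes the proof. ∎

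### A.3 Proof of Theorem 3.1

**1. Rays.** By (2), $T$ is constant along solutions of $\dot y=y-T(y)$. If $T(y)=z\ne y$, the solution through $y$ is therefore $z+e^t(y-z)$ for as long as this curve stays in $\Omega$. So $T=z$ on the component containing $y$ of $\Omega\cap\{z+t(y-z):t>0\}$.

Follow this ray outward to its first point $y^*\notin\Omega$. Then $|y^*-z|\le R$ by (2), while $|y^*-y|\ge R-d(y,\mathcal X)$. Subtracting gives $|y-T(y)|\le d(y,\mathcal X)$.

For $y\in G$, each point of the segment $[y,T(y)]$ has distance from $\mathcal X$ at most

$$\tfrac12\big(d(y,\mathcal X)+\underline\delta+|y-T(y)|\big)<R.$$

So $T$ is constant on this segment. Hence $T(y)\in\widehat{\mathcal M}$ and $y-T(y)\in K_{T(y)}$.

**2. Affine fibers.** The set $G$ is connected, since it contains $\mathcal M$ and is a union of balls centered on $\mathcal M$. By Step 1, $T$ retracts $G$ onto $\widehat{\mathcal M}\subset\{d(\cdot,\mathcal X)\le\underline\delta\}$. Thus $\widehat{\mathcal M}$ is compact and connected.

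On $\widehat{\mathcal M}$ the matrix $DT$ is idempotent, so its rank equals its trace and is a constant $k$. On $G$, the identity $DT(y)=DT(T(y))DT(y)$ bounds the rank by $k$. By lower semicontinuity, the rank equals $k$ near $\widehat{\mathcal M}$.

The constant rank theorem now shows that $\widehat{\mathcal M}$ is a $k$-dimensional $C^1$ submanifold without boundary. It also shows that $T^{-1}(z)$ is a submanifold of dimension $D-k$ near $z$. By Step 1 this submanifold lies in $z+K_z$, which has the same dimension, so it contains a neighborhood of $z$ in that plane. By Step 1 again, $T=z$ on every segment in $\Omega\cap(z+K_z)$ starting at $z$.

The segments $[z,\Pi(z)]$ with $z\in\widehat{\mathcal M}$ lie in $G$. Hence $T((1-t)z+t\Pi(z))$ is a homotopy from the identity of $\widehat{\mathcal M}$ to a map that factors through $\mathcal M$. Since $H_k(\widehat{\mathcal M};\mathbb Z_2)\ne0$, we get $k\le d$.

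**3. The exit inequality.** Fix $z\in\widehat{\mathcal M}$ and put $p=\Pi(z)$, $w=z-p$. Then $w$ is normal at $p$ and $|w|\le\underline\delta$. Take a unit vector $v\in K_z$, with sign chosen so that $\langle w,v\rangle\le0$. Let $y=z+tv$ be the first point of this ray outside $\Omega$. Then $d(y,\mathcal X)=R$, and $t\le R$ by Step 2 and (2).

Choose $x\in\mathcal X$ within $h$ of $\Pi(y)$. Since $d(y,\mathcal M)\le R<\tau$, (G1) gives

$$R^2\le|y-x|^2\le d(y,\mathcal M)^2+2h^2 .$$

For an upper bound on $d(y,\mathcal M)$, put $b=\frac49tP_pv$. We have $|y-p|^2\le|w|^2+t^2$, so $|y-p|\le\frac54\tau$. By (G2),

$$
d(y,\mathcal M)^2\le|y-\exp_pb|^2\le|y-p|^2-2\langle y-p,b\rangle+\tfrac94|b|^2=|w+tv|^2-\tfrac49t^2|P_pv|^2 .
$$

Combining the two bounds, and using $h\le\underline\delta$,

$$
(R^2-t^2)+\tfrac49t^2|P_pv|^2+2t|\langle w,v\rangle|\le2h^2+|w|^2\le(h+\underline\delta)^2<R^2/4. \tag{6}
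$$

**4. Consequences.** The three terms on the left of (6) are nonnegative, and the first two sum to at least $\frac49R^2|P_pv|^2$. Hence $t\ge\frac{\sqrt3}2R$ and $|P_pv|\le\frac34$. So $I-P_p$ is injective on $K_z$. Since $\dim K_z\ge D-d$, it maps $K_z$ onto the normal space, and $k=d$. This completes (a).

Now choose $v$ whose normal component points along $-w$. That component has length at least $\sqrt7/4$, so $2t|\langle w,v\rangle|\ge R|w|$. Then (6) gives $R|w|\le2h^2+R|w|/2$. Thus $|w|\le4h^2/R$, which is at most $h$ because $h<R/4$.

Returning to (6) with arbitrary $v$, we get $\frac49R^2|P_pv|^2\le3h^2$. So $\|P_p(I-Q_z)\|\le\theta$. For orthogonal projectors of equal rank, this norm equals $\|P_p-Q_z\|$. This proves (b).

For (c), let $d(y,\mathcal X)\le R/4$ and $z=T(y)$. Put $u=P_p(y-z)=P_p(y-p)$. The vector $y-u-p$ is normal at $p$, with length at most $|y-p|\le R/4+h<\tau/2$. By (G1), $\Pi(y-u)=p$ and $|\Pi(y)-p|\le2|u|$. Finally $|u|\le\theta|y-z|\le\theta\,d(y,\mathcal X)$. ∎

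### A.4 Proofs for Section 3.3

We first show that a polynomial weight of bounded degree cannot align a random direction with a fixed vector.

**Lemma A.1.** *Let $\Theta$ be uniform on $S^{m-1}$. Let $J$ be a polynomial of degree at most $d$ that is nonnegative on $S^{m-1}$. For every unit vector $v$,*

$$\mathbb E[\langle v,\Theta\rangle^2J(\Theta)]\le C_d\,m^{-1}\,\mathbb EJ(\Theta).$$

*Proof.* The claim is trivial for $m\le3$. For $m\ge4$, put $\zeta=\sqrt m\langle v,\Theta\rangle$ and $g(\zeta)=\mathbb E[J(\Theta)\mid\zeta]$. Terms of odd degree in the component of $\Theta$ orthogonal to $v$ average to zero. Hence $g$ is a polynomial of degree at most $d$, nonnegative on $[-\sqrt m,\sqrt m]$.

The density of $\zeta$ is proportional to $(1-t^2/m)^{(m-3)/2}$, and on $[-1,1]$ it is bounded below by a universal constant. By equivalence of norms on polynomials of degree at most $d$, every coefficient of $g$ is bounded in absolute value by $C_d\int_{-1}^1g\le C_d'\,\mathbb EJ(\Theta)$. The moments of $\zeta$ up to order $d+2$ are bounded uniformly in $m$. So $\mathbb E[\zeta^2g(\zeta)]\le C_d''\,\mathbb EJ(\Theta)$. ∎

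**Proof of Theorem 3.2(a).** Condition on the data. Fix $x\in\mathcal X$, and let $Y=x+U$, $z=T(Y)$ and $p=\Pi(z)$. It suffices to bound $\|z-\Pi(Y)\|_2$ uniformly in $x$.

**1. Reduction.** Put $\omega=(I-Q_z)U$. Since $Y-z\in K_z$,

$$P_p(Y-z)=P_p\omega+P_p(I-Q_z)(x-z).$$

Theorem 3.1 gives

$$|z-\Pi(Y)|\le4h^2/R+2|P_p\omega|+2\theta\big(|x-\Pi(Y)|+|\Pi(Y)-z|\big).$$

Here $\theta\le1/4$, so the last term can be absorbed on the left. Also $\|x-\Pi(Y)\|_2\lesssim\sigma$ by Lemma 2.3(a). It remains to prove that $\|P_p\omega\|_2\lesssim\theta\sigma$.

**2. A $C^1$ frame for the fibers.** Put $m=D-d$ and fix $z_0\in\widehat{\mathcal M}$. The map $DT(z_0)$ is the identity on $T_{z_0}\widehat{\mathcal M}$. Choose a basis $v_1,\dots,v_m$ of $K_{z_0}$ so short that $|v_i|<R/4$ and each $DT(z_0+v_i)$ is injective on $T_{z_0}\widehat{\mathcal M}$.

The restriction of $T$ to $z_0+v_i+T_{z_0}\widehat{\mathcal M}$ is then a local $C^1$ diffeomorphism into $\widehat{\mathcal M}$, taking $z_0+v_i$ to $z_0$. Let $y_i$ be its local inverse. For $z'$ near $z_0$, the vectors $y_i(z')-z'$ form a basis of $K_{z'}$ that is $C^1$ in $z'$. Orthonormalizing gives a $C^1$ frame $e_1,\dots,e_m$.

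**3. The conditional law on a fiber.** Let $B=B(x,3R/4)\subset G$. Both $Y$ and $T(Y)$ lie in $B$. Since $B$ is convex, Theorem 3.1(a) gives

$$T^{-1}(z')\cap B=(z'+K_{z'})\cap B\quad\text{for all }z'\in\widehat{\mathcal M}\cap B.$$

For a local parametrization $\varphi$ of $\widehat{\mathcal M}\cap B$, define

$$\Psi(u,t)=\varphi(u)+\sum_{i=1}^mt_i\,e_i(\varphi(u)),\qquad u\in\mathbb R^d,\ t\in\mathbb R^m .$$

On $\Psi^{-1}(B)$ this map has a $C^1$ inverse, given by $u=\varphi^{-1}(T(y))$ and $t_i=\langle y-T(y),e_i(T(y))\rangle$. Thus $\det D\Psi\ne0$ there. For fixed $u$, the set of admissible $t$ is a ball, so the determinant has constant sign on it. Only $d$ columns of $D\Psi$ depend on $t$, and they are affine in $t$. Hence $|\det D\Psi(u,\cdot)|$ is a polynomial of degree at most $d$ on that ball.

On the fiber over $z$ we have $|Y-x|^2=|Q_z(z-x)|^2+|\omega|^2$, and $\omega$ is an affine isometric function of $t$. Change variables by $\Psi$. Given $z$, the density of $\omega\in K_z$ is then a radial function times a polynomial of degree at most $d$. This polynomial is positive on a centered ball containing the support.

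**4. Conclusion.** Condition also on $|\omega|$. The restriction of $P_p$ to $K_z$ has rank at most $d$ and norm at most $\theta$. Applying Lemma A.1 to its singular directions gives

$$\mathbb E\big[|P_p\omega|^2\,\big|\,z,|\omega|\big]\le C_d\,d\,\theta^2|\omega|^2/m .$$

Finally $\mathbb E|\omega|^2\le\mathbb E|U|^2\le\Lambda^2\sigma^2D$, and $D/m\le d+1$. ∎

**Proof of Theorem 3.2(b).** Let $Y=x+U$ with $x\in\mathcal X$, and form $x'$ and $y'$ from $Y$. Then

$$
y'-x-P_xU=(I-P_{x'})(x'-x)+(P_{x'}-P_x)U+(Q_{x'}-P_{x'})(x-x'+U).
$$

Since $|Y-x'|\le|U|$, Lemma 2.3(a) applies with $Z=x'$. Together with (G1), it bounds the first two terms by $C\sigma^2$ in $L^2$. The third term is at most $\theta|x-x'|+\max_i|(Q_{X_i}-P_{X_i})U|$. By (3) and Lemma 2.3,

$$\|y'-\Pi(Y)\|_2\lesssim\sigma^2+\theta\sigma\sqrt{\log n}.$$

Write $\epsilon=|y'-\Pi(Y)|$, so that $d(y',\mathcal M)\le\epsilon$ and $d(y',\mathcal X)\le h+\epsilon$. If $d(y',\mathcal X)\le R/4$, Theorem 3.1(c) gives

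$$|\overline T(Y)-\Pi(Y)|\le|T(y')-\Pi(y')|+2\epsilon\le10h^2/R+3\epsilon .$$

Otherwise $\epsilon\ge R/6$, and the error is at most $\operatorname{diam}\mathcal M\lesssim_R\epsilon$. Taking $L^2$ norms proves the claim. ∎

**Proof of Theorem 3.3.** A union bound over an $r/2$-net gives $\mathbb P(h>r)\lesssim r^{-d}e^{-cnr^d}$ for $r\le\tau$. Hence $h\lesssim_\alpha(\log n/n)^{1/d}$ with probability at least $1-n^{-\alpha}$. Since $s>0$, for $n\ge n_0$ this implies $h\le R/12$ and $h\sqrt{\log n}\le\sigma$.

Both bounds in Theorem 3.2 are then $\lesssim_R\sigma^2$. The summands of $e(\overline T)^2$ are bounded and conditionally i.i.d. So (4) gives

$$e(\overline T)\lesssim_{R,\beta}\sigma^2+\sqrt{\log N/N}$$

with conditional probability at least $1-N^{-\beta}$. The same holds for $e(T)$ when $|U|\le R/4$.

Insert this in Theorem 2.2. For $d\ge3$, both $\sigma^{1+s}$ and $\psi(\sigma)/\sqrt n$ equal $n^{-(1+s)/(d+2s)}$, and the logarithmic terms are of lower order. For $d\le2$, both are $\lesssim\sqrt{\log n/n}$. ∎

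### A.5 Proof of Theorem 3.4

Around each isolated training point, we twist the fibers of $\Pi$ into the rulings of nested hyperboloids. The construction is a localized version of the classical fibration of $\mathbb R^3$ by skew lines; see [13]. In this proof constants may depend on $\mathcal M,\mu,a,D,\eta$. Put $r=c_0n^{-1/d}$, with $c_0$ small. We may assume $\kappa\le r/2$.

**1. A family of twists.** Write $\zeta\in\mathbb R^d$ as $(\zeta',\zeta'')$, where $\zeta'\in\mathbb C^{\lfloor d/2\rfloor}$ and the real coordinate $\zeta''$ is present only for odd $d$. Choose a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac9{10},\infty)$, with $-3\le\chi'\le0$. Set

$$
g(\varrho)=\frac{r}{4R}\frac{\chi(\varrho/r)}{\sqrt{\varrho^2+\kappa^2}},\qquad b(\varrho)=\varrho\,g(\varrho),\qquad\Phi_t(\zeta)=\big((1+\mathrm i\,t\,g(|\zeta|))\zeta',\ \zeta''\big).
$$

We have $g'\le0$, $0\le b\le r/(4R)$ and $b'\ge-3/(4R)$. Also $b'\ge0$ on $[0,r/2]$.

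Let $u=\Phi_t(\zeta)$ and $\varrho=|\zeta|$, so that $|u'|^2=|\zeta'|^2(1+t^2g^2)$. For $|t|\le R$ and fixed $\zeta''$,

$$
\frac{\partial|u'|^2}{\partial|\zeta'|^2}\ge1+t^2(g^2+\varrho gg')=1+t^2\frac{bb'}{\varrho}\ge\frac58 .
$$

Since $g$ is a smooth function of $\varrho^2$, we can solve smoothly and uniquely for $|\zeta'|^2$, and then for $\zeta'=u'/(1+\mathrm itg)$. So $\Phi_t$ is a diffeomorphism whose inverse is jointly smooth in $(u,t)$. It is the identity outside $B(0,9r/10)$. Moreover,

$$
|u-\zeta|^2=|u|^2-|\zeta|^2=|u'|^2\frac{t^2g^2}{1+t^2g^2}. \tag{7}
$$

**2. The minimizer.** Choose coordinates in which the flat disc lies in $\mathbb R^d\times\{0\}$. Call $X_i$ *good* if it lies in the concentric disc of radius $a$ and every other training point is at distance at least $3r$.

Suppose $y\in\Omega$ and $|\Pi(y)-X_i|<r$ for a good $X_i$. Write $y=X_i+(u,t,w)$, with $u\in\mathbb R^d$, $t\in\mathbb R$ and $w\in\mathbb R^{D-d-1}$, and define

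$$T(y)=X_i+(\Phi_t^{-1}(u),0,0).$$

Elsewhere put $T=\Pi$.

The map $T$ is smooth, fixes $\mathcal M$, and has range $\mathcal M$. Its modified fibers are pieces of the affine planes $\{X_i+(\Phi_t(\zeta),t,w):t,w\}$, and each such plane passes through its image point. This gives the first three conditions in (2).

For the fourth, take $y$ as above. For $j\ne i$, (G1) and $R\le\tau/2$ give

$$|y-X_j|^2\ge d(y,\mathcal M)^2+\tfrac12|\Pi(y)-X_j|^2\ge d(y,\mathcal M)^2+2r^2>|y-X_i|^2 .$$

By (7), $|y-T(y)|\le|y-X_i|=d(y,\mathcal X)<R$. So $T$ is a minimizer.

**3. Mass of the twisted region.** Let $U^{\rm tan}=(U_1,\dots,U_d)$. The vector $U/\delta$ has a fixed density, and $r\le c_0\delta$. So for small $c_0$ and $c_1$, the event

$$E=\{|U^{\rm tan}|\ge4r,\ |U_{d+1}|\ge c_1\delta\}$$

has probability at least $1/2$.

Let $S\subset B(0,r)\subset\mathbb R^d$ be measurable, and fix $i\ne j$. Condition on $X_i$ in the disc of radius $a$ and on $U\in E$. The set $X_i+S-U^{\rm tan}$ lies in the flat disc, so $X_j$ belongs to it with probability at least $|S|/\rho_0$. In that case $|X_j-X_i|\ge3r$. The remaining points avoid $B(X_i,3r)$ with probability at least $1-Cnr^d\ge1/2$.

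Now $Y_1$ is generated from $X_j$ with probability $1/n$, and the events for different pairs $(i,j)$ are disjoint. Summing over these pairs gives

$$
\mathbb P\big(Y_1=X_i+(u,t,w)\text{ for a good }X_i,\text{ with }u\in S,\ |t|\ge c_1\delta\big)\ge c\,n|S|. \tag{8}
$$

**4. The lower bounds.** Take $S=\{|u|\le r/2,\ |u'|\ge r/4\}$, so that $n|S|\ge c$. On the event in (8), $|\zeta|\le r/2$ and hence $g(|\zeta|)\ge1/(4R)$. By (7),

$$|T(Y_1)-\Pi(Y_1)|^2=|u|^2-|\zeta|^2\ge c\,r^2(\delta/R)^2 .$$

This proves the bound on $e(T)$.

The function $f=d(\cdot,\mathcal X)$ is $1$-Lipschitz. The difference $f\circ\Pi-f\circ T$ equals $|u|-|\zeta|\ge0$ in the modified region and vanishes elsewhere. On the event in (8) it is at least $(|u|^2-|\zeta|^2)/r\ge c\,r(\delta/R)^2$. Testing $\mu_\Pi-\mu_T$ against $f$ proves the bound on $\mathcal W_1$.

Finally, let $d$ be even. Then $|u|^2=|\zeta|^2+t^2b(|\zeta|)^2$ is increasing in $|\zeta|$, and $b(\kappa)\ge r/(6R)$. So $|u|\le|t|r/(6R)$ forces $|\zeta|\le\kappa$. Applying (8) with $S=B(0,c_1\delta r/(6R))$ gives

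$$\mathbb P\big(d(T(Y_1),\mathcal X)\le\kappa\big)\ge c\,(\delta/R)^d. \qquad ∎$$
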